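\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\bX}{\bm X}
\newcommand{\bZ}{\bm Z}
\newcommand{\tb}{\widetilde b}
\newcommand{\hb}{\widehat b}
\newcommand{\hs}{\hat s}
\newcommand{\Lor}{L_{\mathrm{or}}}
\newcommand{\su}{\overline\sigma}
\newcommand{\sd}{\underline\sigma}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Oracle Inference on Selected Subgroups Can Be Uniformly Valid}
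\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an observational study with high-dimensional covariates, inference on the best subgroup can be based on the debiased Lasso or on least squares after model selection. The first is uniformly valid but may have a much larger variance. The second is efficient but fails when a weak confounder is missed. For a single coefficient this trade-off is unavoidable. We show that for the best of many subgroups it can disappear. We construct a uniformly valid confidence bound for the selected subgroup that, whenever the active covariates are strong enough to be identified, \emph{equals} the bound of an oracle who knows them, with probability tending to one. For $K$ subgroups with limited overlap and a variance inflation factor $\nu$ bounded away from one, such a bound exists in the underlying Gaussian experiment if and only if $\nu=o(\log K)$. For the maximal effect under arbitrary overlap and bounded $\nu$, it exists if and only if the oracle's false rejection event is asymptotically uncorrelated with every linear statistic. When these conditions fail, reproducing the oracle drives the worst-case coverage to zero.
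\end{abstract}

\section{Introduction}

\subsection{Motivation and our contribution}

A search for a promising subgroup in observational data pays two prices. It must correct for having examined many subgroups, and it must adjust for many potential confounders. In standard practice the two prices multiply. If adjustment inflates variances by a factor $\nu$, the best of $K$ independent subgroup estimates must exceed about $\sqrt{2\nu\log K}$ oracle standard errors to be declared significant. An oracle who knew which covariates affect the outcome would need only $\sqrt{2\log K}$, and hence a sample $\nu$ times smaller.

\citet{GWWW} give two procedures for this problem. One is built on the debiased Lasso, and it tolerates weak confounders and a growing number of subgroups. The other is built on refitting after repeated data splitting (R-Split). It is more powerful when treatment is strongly related to the covariates, but it relies on model selection not missing confounders, and its theory keeps the number of subgroups fixed. They leave open how to combine the strengths of the two.

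The strongest possible combination would be valid for every sparse outcome model and would coincide with the oracle wherever model selection succeeds. For one coefficient this is impossible: a confounder too weak to be detected can still move the refitted estimate by several standard errors \citep{Kabaila,LP}. We show that for the best subgroup it is possible, and we determine when. Our contributions are as follows.

First, for subgroups with limited overlap, we show that the naive post-selection bound can be reported unchanged provided that it passes two explicit checks (Theorem~\ref{thm:one}). The result is uniformly valid for the selected subgroup, and the checks pass with probability tending to one when the model is correct. This works whenever $\nu=o(\log K)$, and no procedure works beyond that range. The reason is that bias can distort inference on the winner in only two ways. A few subgroups may have a bias comparable to the critical value, which is visible at the winner. Otherwise a very large number of subgroups must have a small bias, which is visible in aggregate.

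Second, we characterize the families of arbitrarily overlapping subgroups for which the same conclusion holds for the maximal effect (Theorem~\ref{thm:two}). The criterion is that the oracle's false rejection event has vanishing correlation with all linear statistics. The construction is an iterated bootstrap calibration, in which each stage tests for the signals that make the previous stage conservative.

Third, we carry both results to high-dimensional regression without splitting the sample (Theorem~\ref{thm:three}). For disjoint subgroups of comparable size, and under the usual conditions for the debiased Lasso, all that is needed is that the number of subgroups tends to infinity (Corollary~\ref{cor}).

\subsection{Related literature}

Our paper belongs to the literature on inference after subgroup selection. \citet{GH} introduced the calibrated bootstrap that \citet{GWWW} extend to observational studies. Uniformly valid inference on a winner is developed by \citet{AKM}, \citet{ZF} and \citet{SB}. These methods start from one vector of unbiased estimates and adapt to the number of serious competitors. We ask instead whether one can adapt to the adjustment set, which changes the variance of the estimates themselves.

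Our results also concern inference after model selection. Debiased estimators \citep{ZZ,vdG,DBZ} do not need large nonzero coefficients, while refitted estimators \citep{WHX} can be more efficient. Limits on combining validity with efficiency are established by \citet{Low}, \citet{Kabaila}, \citet{Pot} and \citet{AK}, and \citet{Gug} shows that a \citet{Hausman} pretest can destroy size control. The exact procedures of \citet{HY} and \citet{SJ} gain power for one coefficient, essentially by guessing its sign, but they keep the variance of the long regression. With many parameters, adaptation is known to be possible in the Euclidean norm, both for confidence balls \citep{Li} and for estimation \citep{RBOB}. Those guarantees are averages over coordinates and do not cover a selected one.

The closest precedent for our approach is two-stage testing in genetics \citep{MLG,DKLP}. There a statistic that may be biased screens the hypotheses, and an independent robust statistic tests the survivors. This reduces the cost of multiplicity, but it does not reproduce the oracle bound. Our second construction conditions on a sufficient statistic for the nuisance parameter, as in \citet{Moreira}, and its analysis uses the theory of noise sensitivity \citep{BKS,KMS}.

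\section{Model setup and challenges}\label{sec:setup}

Consider the fixed design model
\begin{equation}\label{eq:model}
Y=\bZ\theta+\bX\gamma+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad \|\gamma\|_0\le s_0,
\end{equation}
with $\sigma$ known. Here $\bZ\in\RR^{n\times p_1}$ holds the treatment variables and any covariates that are always kept, and $\bX\in\RR^{n\times p_2}$ may have $p_2\gg n$. The subgroup effects are $\beta=A\theta\in\RR^K$ for a known matrix $A$. For overlapping subgroups, the rows of $A$ average the effects of disjoint cells. No restriction is placed on $\theta$.

Fix a model $M\subseteq[p_2]$, let $\bar\bZ$ be the residual of $\bZ$ on $\bX_M$, and put $\Gamma_M=(\bar\bZ'\bar\bZ)^{-1}$. The \emph{refitted} estimator is $\tb=A\Gamma_M\bar\bZ'Y$, with covariance $\Sigma_M=\sigma^2A\Gamma_MA'$. A \emph{debiased} estimator is $\hb=AW_M'Y$, where the weights satisfy $W_M'\bZ=I$ and $W_M'\bX_M=0$ and are nearly orthogonal to the other covariates. It is the one-step correction, with score $W_M$, of any pilot estimate whose $\gamma$-part is supported on $M$. Since $\bar\bZ'W_M=I$, we have $\Cov(\tb,\hb)=\Sigma_M$. The pair therefore follows the Gaussian experiment
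\begin{equation}\label{eq:exp}
\tb=\beta+d+\xi,\qquad \hb=\beta+r+\xi+\eta,\qquad \xi\sim N(0,\Sigma)\ \text{ independent of }\ \eta\sim N(0,\Psi).
\end{equation}
The omitted variable bias $d$ and the debiasing remainder $r$ both vanish if $M$ contains the support of $\gamma$.

We first study \eqref{eq:exp} on its own. The matrices $\Sigma$ and $\Psi$ are known and may be singular. Write $\sigma_j^2=\Sigma_{jj}>0$, $\su=\max_j\sigma_j$ and $\sd=\min_j\sigma_j$. The vectors $\beta,d\in\RR^K$ are arbitrary. Throughout, for known numbers $\nu>1$ and $\delta\ge0$,
\begin{equation}\label{eq:standing}
\Psi\preceq(\nu-1)\Sigma,\qquad \|r\|_\infty\le\delta,\qquad \delta\sqrt{\log(2K)}=o(\sd).
\end{equation}
Thus $\nu$ bounds the variance inflation caused by debiasing.

Fix $\alpha\in(0,1/2)$, let $\hs=\arg\max_j\tb_j$, and let $c$ be the $(1-\alpha)$-quantile of $\xi_{\max}$. An oracle who knows that $d=0$ reports the lower confidence bound
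\[
\Lor=\tb_{\max}-c .
\]
We want a lower bound $L$, possibly randomized, with two properties.
\begin{itemize}
\item[(i)] \emph{Uniform validity} for $\beta_{\hs}$: $\limsup_n\sup_{\beta,d,r}\PP(L>\beta_{\hs})\le\alpha$. Uniform validity for $\beta_{\max}$ is defined in the same way and is weaker.
\item[(ii)] \emph{The oracle property}: when $d=r=0$, $\inf_\beta\PP(L=\Lor)\to1$.
\end{itemize}
Under a correct model, such a bound has the oracle's power against every alternative, up to $o(1)$. It is also asymptotically sharp: its coverage tends to exactly $1-\alpha$ when the model is correct and all effects are equal.

\begin{example}[The cost of debiasing]
In the continuous design of \citet[Section~4.3]{GWWW}, each treatment variable has variance $0.475$, of which $0.375$ is explained by two covariates. If these covariates do not affect the outcome, the oracle omits them. The debiased Lasso must guard against their having small effects, and its variance is $\nu=4.75$ times the oracle's. A bound with properties (i) and (ii) removes this factor from the required sample size and keeps the protection.
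\end{example}

\begin{remark}[The benchmark]
With the true model and a Gaussian bootstrap, the calibrated critical value of \citet{GWWW} is a quantile of $\max_j\{\xi^*_j-a_n(\tb_{\max}-\tb_j)\}$, where $\xi^*\sim N(0,\Sigma)$ and $a_n$ is a negative power of $n$. It is within $a_n(\tb_{\max}-\min_j\tb_j)$ of $c$. So $\Lor$ is the relevant benchmark for effects near the detection threshold, where power is decided.
\end{remark}

\textit{Notation.} All quantities except $\alpha$ may depend on $n$, and limits are as $n\to\infty$. We write $[K]=\{1,\dots,K\}$, $u_{\max}=\max_ju_j$ and $p=p_1+p_2$. The standard normal density and upper tail are $\phi$ and $\Pb$. The upper $a$-quantile of a variable $\zeta$ is $\inf\{q:\PP(\zeta>q)\le a\}$. Ties go to the smallest index, and $C$ denotes a constant.

\section{Methodology}

We give two procedures for the experiment \eqref{eq:exp}, and then explain how to choose the model $M$.

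\subsection{Checked refitting for subgroups with limited overlap}\label{sec:check}

\begin{description}
\item[Step 1.] Compute the Hausman contrast $\hat d=\tb-\hb$ and the tolerance $x=\su(\nu\log K)^{1/4}$.
\item[Step 2.] Compute
\[
w_j=\Pb\Big(\frac{\tb_{\max}-\tb_j+c-6x}{\sqrt3\,\sigma_j}\Big),\qquad H=\sum_jw_j(\hat d_j^2-\Psi_{jj}),\qquad V^2=2\sum_{j,k}w_jw_k\Psi_{jk}^2 .
\]
\item[Step 3.] If $\hat d_{\hs}\le x$ and $H\le V\log K$, report $L=\tb_{\max}-c$. Otherwise report the debiased bound $L=\hb_{\hs}-\{2(\Sigma+\Psi)_{\hs\hs}\log K\}^{1/2}$.
\end{description}

We comment on the two checks. First, $\hat d$ is independent of $\tb$, so the check at the winner needs no multiplicity correction. It excludes biases of order $c$. It cannot exclude biases of one standard error, and biases far smaller than that can ruin coverage.

Second, $w_j$ is the probability that subgroup $j$ would exceed the current winner by almost $c$ if fresh noise were added to double the standard errors. We show that if the winner owes its position to nearly maximal noise, then any fixed set likely to contain it receives total weight at least $1/2$, while $\sum_jw_j^2$ is polynomially small in $K$. The statistic $H$ then detects even a very small bias on that set.

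\subsection{Iterated bootstrap calibration for arbitrary overlap}\label{sec:iter}

Call $F:\RR^K\to\RR$ a \emph{location functional} if it is nondecreasing in each coordinate and $F(u+v\bm1)=F(u)+v$ for all $v\in\RR$. The maximum is an example. Put $\kappa=1/\nu$ and $\rho=1-\kappa$. For $a\in(0,1)$, let $Q_aF(z)$ be the upper $a$-quantile of $F(z+\sqrt\kappa\,\xi^*)$, where $\xi^*\sim N(0,\Sigma)$ is an independent bootstrap draw. Then $Q_aF$ is again a location functional.

\begin{description}
\item[Step 1.] Add independent $N(0,(\nu-1)\Sigma-\Psi)$ noise to $\hb$, so that $\Psi=(\nu-1)\Sigma$. Put $S=\tb-\kappa\hb$.
\item[Step 2.] Let $F_0(u)=u_{\max}-c+\delta$, and compute the constants
\[
\pi_0=\PP\{F_0(\xi)>0\},\quad v_0=\Var\,\PP\{F_0(\sqrt\rho\,\xi+\sqrt\kappa\,\xi^*)>0\mid\xi\},\quad \omega=(v_0+n^{-1})^{1/(17\nu^2)} .
\]
Set $a_0=\pi_0+\omega$ and $a_k=\omega^k$ for $k\ge1$. Under the conditions of Theorem~\ref{thm:two}(i), these levels lie in $(0,1)$ for large $n$.
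\item[Step 3.] For $k\ge0$, define the location functional $F_{k+1}$ by letting $\rho F_{k+1}(u)$ be the upper $\omega$-quantile of $Q_{a_k}F_k(\rho u+\sqrt{\rho\kappa}\,\xi^*)$.
\item[Step 4.] Put $L_k=\nu\{F_k(\tb)-Q_{a_k}F_k(S)\}-\delta$, and report $L=\min\{\tb_{\max}-c,\ \sup_kL_k\}$.
\end{description}

Each $L_k$ is a lower bound for $\beta_{\max}$ with error probability at most $a_k$, whatever the bias. The bound $L_0$ alone can fall short of the oracle, because real effects enter $S$ and raise the critical value. The functional $F_1$ measures this increase from $\tb$, and $L_1$ uses it as a test statistic. Later stages repeat the idea. We show that for every value of $\tb$ some stage recovers the oracle bound, although the later stages together use only $o(1)$ of the error budget.

\subsection{Selecting the model}\label{sec:select}

Let $\hat\gamma$ be a pilot estimate of $\gamma$ with sup-norm accuracy $\tau$, computed from the full sample.

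\begin{description}
\item[Step 1.] Put $\widehat M=\{l:|\hat\gamma_l|>\tau\}$.
\item[Step 2.] If $|\widehat M|\le s_0$ and $|\hat\gamma_l|>3\tau$ for all $l\in\widehat M$, form $(\tb,\hb)$ with $M=\widehat M$ and apply the procedure of Section~\ref{sec:check} or Section~\ref{sec:iter}.
\item[Step 3.] Otherwise form the debiased Lasso estimate $\check b=AW_\emptyset'(Y-\bX_{\widehat M}\hat\gamma_{\widehat M})$. Put $\hs=\arg\max_j\check b_j$ and report $L=\check b_{\hs}-\{2\sigma^2(AW_\emptyset'W_\emptyset A')_{\hs\hs}\log K\}^{1/2}$.
\end{description}

The gap required in Step 2 is in the spirit of the propose--test--release method of \citet{DL}. It does not ensure that $\widehat M$ is correct, since confounders with coefficients below $2\tau$ are missed. It ensures that, for each $\gamma$, only one model is likely to be used.

\section{Theoretical investigation and a comparison}

\subsection{Theoretical investigation for checked refitting}

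\begin{assumption}[Limited overlap]\label{as:overlap}
$\su\le C\sd$ and $\|\Sigma\|_\op\le K^{o(1)}\su^2$.
\end{assumption}

This covers disjoint subgroups of comparable size and any $\Sigma$ with bounded condition number. It also allows each estimate to be arbitrarily correlated with $K^{o(1)}$ others.

\begin{theorem}\label{thm:one}
Consider the experiment \eqref{eq:exp}--\eqref{eq:standing}.
\begin{itemize}
\item[(i)] If Assumption~\ref{as:overlap} holds and $\nu=o(\log K)$, the bound of Section~\ref{sec:check} is uniformly valid for $\beta_{\hs}$ and has the oracle property.
\item[(ii)] Let $\Sigma$ be arbitrary, $\Psi=(\nu-1)\Sigma$ and $\log(2K)=O(\nu-1)$. Then every bound with the oracle property satisfies $\inf_{\beta,d,r}\PP(L\le\beta_{\max})\to0$.
\end{itemize}
\end{theorem}

The proof is in Supplementary Material Sections~\ref{app:one} and~\ref{app:converse}. Part (ii) also applies along subsequences. Hence, under Assumption~\ref{as:overlap}, with $\Psi=(\nu-1)\Sigma$ and $\nu$ bounded away from one, the condition $\nu=o(\log K)$ is necessary and sufficient for either target. The classical impossibility result is the case $K=1$. Part (i) requires no sparsity of $\beta$ or $d$, and no gap between the effects.

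\subsection{Theoretical investigation for iterated calibration}

\begin{assumption}[Nonnegative loadings]\label{as:positive}
$BB'\preceq\Sigma\preceq C\,BB'$ for some matrix $B$ with nonnegative entries.
\end{assumption}

This holds for every family of overlapping subgroups if the covariance of the cell estimates is within constant factors of a diagonal matrix. The number of subgroups no longer determines the answer. The relevant quantity is
\[
\lambda=\max\big\{\Cov\big(\bm1\{\xi_{\max}>c\},\,u'\xi\big):\ u'\Sigma u=1\big\},
\]
which depends only on the design and on $\alpha$.

\begin{theorem}\label{thm:two}
Consider the experiment \eqref{eq:exp}--\eqref{eq:standing}.
\begin{itemize}
\item[(i)] If Assumption~\ref{as:positive} holds, $\nu$ is bounded and $\lambda\to0$, the bound of Section~\ref{sec:iter} is uniformly valid for $\beta_{\max}$ and has the oracle property.
\item[(ii)] Let $\Sigma$ be arbitrary and $\Psi=(\nu-1)\Sigma$. If $\nu-1$ and $\lambda$ are bounded away from zero, every bound with the oracle property satisfies $\inf_{\beta,d,r}\PP(L\le\beta_{\max})\to0$.
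\end{itemize}
\end{theorem}

The proof is in Supplementary Material Sections~\ref{app:two} and~\ref{app:converse}. Both impossibility statements remain true if the oracle property is weakened to $\inf_\beta\PP(L\ge\Lor)\to1$. They also hold in model \eqref{eq:model} for procedures that use all the data, provided the design contains one suitably placed confounder (Remark~\ref{rem:regression}).

\subsection{Theoretical investigation for high-dimensional regression}

We return to model \eqref{eq:model}. Suprema below are over all $\theta\in\RR^{p_1}$ and all $\gamma$ with $\|\gamma\|_0\le s_0$. Let $\sigma_*^2=\min_j(\Sigma_\emptyset)_{jj}>0$.

\begin{assumption}\label{as:pilot}
The pilot estimate satisfies $\sup_{\theta,\gamma}\PP(\|\hat\gamma-\gamma\|_\infty>\tau)\to0$.
\end{assumption}

\begin{assumption}\label{as:weights}
For every $M$ with $|M|\le s_0$, the weights $W_M$ depend only on the design and satisfy (i) $W_M'\bZ=I$ and $W_M'\bX_M=0$, (ii) $\sigma^2AW_M'W_MA'\preceq\nu\Sigma_M$, and (iii) $\|AW_M'\bX v\|_\infty\le\delta$ whenever $\|v\|_0\le s_0$ and $\|v\|_\infty\le2\tau$. Moreover $\delta\sqrt{\log(2K)}=o(\sigma_*)$.
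\end{assumption}

These assumptions say that debiasing works. Neither restricts the sizes of the coefficients in $\gamma$.

\begin{theorem}\label{thm:three}
Let Assumptions~\ref{as:pilot} and~\ref{as:weights} hold and $K\to\infty$. Suppose that $(\Sigma_M,\nu)$ satisfies the conditions of Theorem~\ref{thm:one}(i) for every sequence of models with $|M|\le s_0$. Then the bound of Section~\ref{sec:select}, used with Section~\ref{sec:check}, satisfies
\[
\limsup_n\ \sup_{\theta,\gamma}\ \PP(L>\beta_{\hs})\le\alpha .
\]
Moreover, uniformly over $\theta$ and over those $\gamma$ whose nonzero entries exceed $4\tau$ in absolute value, with probability tending to one $(\hs,L)$ equals the subgroup and the bound $\Lor$ of the full-sample least squares oracle who knows the support of $\gamma$.

Under the conditions of Theorem~\ref{thm:two}(i) instead, the same holds for the procedure of Section~\ref{sec:iter}, with $\beta_{\max}$ in place of $\beta_{\hs}$.
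\end{theorem}

\begin{corollary}\label{cor}
Let $\widetilde\bX$ be the residual of $\bX$ on $\bZ$, and suppose that
\begin{itemize}
\item[(a)] $n\|v\|_2^2/C\le\|\widetilde\bX v\|_2^2\le\|\bX v\|_2^2\le Cn\|v\|_2^2$ whenever $\|v\|_0\le s_0$;
\item[(b)] some $W$ satisfies $W'\bZ=I$, $W'W\preceq C(\bZ'\bZ)^{-1}$ and $\sigma\max_{j,l}|(AW'\bX)_{jl}|\le C\sigma_*\sqrt{\log p}$;
\item[(c)] Assumption~\ref{as:pilot} holds with $\tau\le C\sigma\sqrt{(\log p)/n}$, and $s_0\log p\,\sqrt{\log(2K)}=o(\sqrt n)$.
\end{itemize}
Then Assumption~\ref{as:weights} holds with a constant $\nu$, and $\Sigma_\emptyset\preceq\Sigma_M\preceq\nu\Sigma_\emptyset$ for $|M|\le s_0$. In particular, if $\Sigma_\emptyset$ has bounded condition number and $K\to\infty$, the conclusions of Theorem~\ref{thm:three} hold for $\beta_{\hs}$.
\end{corollary}

Both results are proved in Supplementary Material Section~\ref{app:reg}. Conditions (a)--(c) are of the kind usually imposed for the debiased Lasso: sparse eigenvalue bounds, approximately balancing weights, and sparsity below $\sqrt n$ up to logarithms. The constraints in (b) are convex in $W$.

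\subsection{A comparison between the two procedures}

Checked refitting is in closed form, covers the selected subgroup, and allows $\nu$ to grow. Iterated calibration covers heavier overlap, as the next example shows.

\begin{example}[Subgroups defined by $k$ of $m$ markers]
Let $m$ binary markers define $2^m$ cells of equal size, with independent cell estimates of equal variance. A subgroup fixes the values of $k\le m/2$ markers, so $K=2^k\binom mk\le(2m)^k$. The row sums of $\Sigma$ equal $\binom mk\su^2\ge\sqrt K\,\su^2$, so Assumption~\ref{as:overlap} fails. Assumption~\ref{as:positive} holds.

By symmetry, the maximum defining $\lambda$ is attained by the standardized grand mean. A unit shift in that direction moves every $\xi_j$ by $2^{-k/2}\su$. Hence $\lambda$ is $2^{-k/2}\su$ times the density of $\xi_{\max}$ at $c$. The Gaussian isoperimetric inequality and fact (G2) of the Supplementary Material give
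\[
2^{-k/2}\phi\{\Pb^{-1}(\alpha)\}\le\lambda\le2^{-k/2}\{\sqrt{2k\log(2m)}+2\}.
\]
For fixed $\nu>1$ and $\Psi=(\nu-1)\Sigma$, the oracle bound is therefore attainable if $k2^{-k}\log m\to0$. It is not attainable for fixed $k$, however many markers are searched.
\end{example}

When the oracle bound is out of reach, a single stage of calibration still turns the multiplicative cost of adjustment into an additive one.

\begin{proposition}\label{prop}
Let $F(u)=u_{\max}$ and $L_{\mathrm{cal}}=\nu\{\tb_{\max}-Q_\alpha F(S)\}$, with $S$ as in Section~\ref{sec:iter}. For all $\Sigma$, $\nu$, $\beta$, $d$ and $r$, we have $\PP(L_{\mathrm{cal}}>\beta_{\hs}+\delta)\le\alpha$. If $d=r=0$, then for all $z>0$,
\[
\PP\big\{L_{\mathrm{cal}}<\Lor-(1+\sqrt{2\nu})\,\su z\big\}\le2\alpha^{-1}e^{-z^2/2}.
\]
\end{proposition}

\section{Conclusion}

The choice between uniform validity and oracle efficiency, which is forced for a single coefficient, need not be made for the best of many subgroups. Under limited overlap the two are compatible exactly when the variance inflation is $o(\log K)$. Under arbitrary overlap and bounded inflation, they are compatible for the maximal effect exactly when $\lambda\to0$. Theorems~\ref{thm:one} and~\ref{thm:two} apply to any efficient and robust pair of estimators of the form \eqref{eq:exp}.

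Several limitations remain. We assume Gaussian errors with known variance, which is more restrictive than the error model of \citet{GWWW}. The constants in Section~\ref{sec:check} were chosen for the proof, and the nested quantiles of Section~\ref{sec:iter} are expensive to compute. Only Proposition~\ref{prop} is stated for finite samples, and we report no numerical study. Finally, we do not know whether Theorem~\ref{thm:two}(i) extends to $\beta_{\hs}$.

\appendix
\section*{Supplementary Material}

\section{Gaussian inequalities}

We use the following known facts. Here $\xi\sim N(0,\Sigma)$, and $\xi^*$ is an independent copy.
\begin{itemize}
\item[(G1)] \emph{Concentration.} A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by more than $z$ with probability at most $e^{-z^2/2}$. The same holds for the lower tail. Any $\max_{j\in J}(\mu_j+\xi_j)$ is a $\su$-Lipschitz function of such a vector.
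\item[(G2)] \emph{Nazarov's inequality} \citep{CCK}. For $y\in\RR$ and $h>0$, $\PP(y<\xi_{\max}\le y+h)\le h(\sqrt{2\log K}+2)/\sd$.
\item[(G3)] \emph{Improved H\"older inequality} \citep[Theorem~1]{CDP}. If $\Sigma\preceq\Lambda\,\mathrm{diag}(\sigma_j^2)$, then $\EE\prod_jf_j(\xi_j)\le\prod_j\{\EE f_j(\xi_j)^\Lambda\}^{1/\Lambda}$ for nonnegative $f_j$. Taking indicators and using $1-y\le e^{-y}$ gives
\begin{equation}\label{eq:cdp}
\sum_j\PP(\xi_j>y_j)\le\Lambda\log\frac1{\PP(\xi_j\le y_j\text{ for all }j)} .
\end{equation}
\item[(G4)] \emph{Hypercontractivity} \citep{Nelson}. For $q\in(0,1)$, let $N_qf(z)=\EE f(qz+\sqrt{1-q^2}\,\xi^*)$. Then $\|N_qf\|_2\le\|f\|_{1+q^2}$, with norms taken under the law of $\xi$.
\item[(G5)] \emph{Log-concavity} \citep{Prekopa}. For a convex set $\mathcal C$, the map $\mu\mapsto\PP(\xi+\mu\in\mathcal C)$ is log-concave.
\end{itemize}

\section{Proof of Theorem~\ref{thm:one}(i)}\label{app:one}

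Rescale so that $\su=1$, and put $t=\sqrt{2\log K}$. Since $1<\nu=o(\log K)$, we have $K\to\infty$, $x/\sqrt\nu\to\infty$ and $x=o(t)$. Put $e=d-r$. Then $\hat d=e-\eta$ is independent of $\xi$, while $\hs$ and $w$ are functions of $\xi$. Every $o(1)$ below is uniform in $(\beta,d,r)$.

\subsection{The oracle property}

Let $d=r=0$ and condition on $\xi$. The first check fails with probability at most $\Pb(x/\sqrt\nu)$. The statistic $H$ has mean zero and variance $V^2$, so the second check fails with probability at most $(\log K)^{-2}$. Both bounds tend to zero.

\subsection{The weights}

\begin{lemma}\label{lem:weights}
There is a constant $a>0$ such that $\max_jw_j\le K^{-a}$ for large $n$. Moreover, let $J\subseteq[K]$ be nonrandom and $E=\{\hs\in J,\ \xi_{\hs}\ge c-2x\}$. Then, uniformly in $J$, $\beta$ and $d$,
\[
\PP\Big(E\cap\Big\{\sum_{j\in J}w_j<\tfrac12\ \text{ or }\ \sum_jw_j^2>K^{-a/2}\Big\}\Big)\to0 .
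\]
\end{lemma}

\begin{proof}
\emph{Each weight is small.} By Assumption~\ref{as:overlap}, (G3) holds with $\Lambda=\|\Sigma\|_\op/\sd^2=K^{o(1)}$. Since $\alpha<1/2$, we have $c>0$, and \eqref{eq:cdp} with $y_j=c$ gives $K\Pb(c/\sd)\le\Lambda$. Hence $c\ge\{1-o(1)\}\sd t$. As $x=o(t)$ and $\sd\ge1/C$, we get $w_j\le\Pb\{(c-6x)/\sqrt3\}\le K^{-a}$ for large $n$, with $a=1/(4C^2)$.

\emph{The set $J$ has large weight.} Put $\epsilon=4e^{-x^2/8}$, which tends to zero. If $\PP(E)\le\epsilon$ there is nothing to prove, so assume $\PP(E)>\epsilon$. Let $\mu=\beta+d$ and
\[
f(z)=\max_{j\in J}(\mu_j+2z_j),\qquad g(z)=\max_{j\in[K]}(\mu_j+z_j).
\]
Write $\bar f=\EE f(\xi)$ and $\bar g=\EE g(\xi)$. By (G1),
\begin{equation}\label{eq:conc}
\PP\{|f(\xi)-\bar f|>x\}+\PP\{|g(\xi)-\bar g|>x\}\le\epsilon .
\end{equation}
So $E$ contains an outcome at which both deviations are at most $x$. On $E$ we have $f(\xi)\ge\mu_{\hs}+2\xi_{\hs}\ge g(\xi)+c-2x$. Therefore
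\begin{equation}\label{eq:means}
\bar f\ge\bar g+c-4x .
\end{equation}
Let $\zeta=(\xi+\sqrt3\,\xi^*)/2$, which has the law of $\xi$. Since $\tb+\sqrt3\,\xi^*=\mu+2\zeta$ and $\tb_{\max}=g(\xi)$,
\begin{equation}\label{eq:w}
w_j=\PP\{\mu_j+2\zeta_j\ge g(\xi)+c-6x\mid\xi\}.
\end{equation}
The union bound gives $\sum_{j\in J}w_j\ge\PP\{f(\zeta)\ge g(\xi)+c-6x\mid\xi\}$. By \eqref{eq:conc} and \eqref{eq:means}, the event on the right fails with unconditional probability at most $\epsilon$. Markov's inequality yields $\PP(\sum_{j\in J}w_j<1/2)\le2\epsilon$.

\emph{The total weight is not large.} Put $\ell=\bar g+x+c$ and $z_j=(\ell-\mu_j)/(2\sigma_j)$. Since $(\mu+2\xi)_{\max}\le g(\xi)+\xi_{\max}$, for large $n$ we have
\[
\PP\{(\mu+2\xi)_{\max}\le\ell\}\ge1-\alpha-\epsilon\ge\exp(-1).
\]
Then \eqref{eq:cdp} gives $\sum_j\Pb(z_j)\le\Lambda$.

On the event $E'=\{g(\xi)\ge\bar g-x\}$, the threshold in \eqref{eq:w} is at least $\ell-8x$. Hence $\EE(w_j\bm1_{E'})\le\Pb(z_j-h)$, where $h=4x/\sd=o(t)$. For $y\le t$ we have $\phi(y)\le e^{ht+h^2/2}\phi(y+h)$. Splitting the tail integral at $t$ gives $\Pb(z-h)\le e^{ht+h^2/2}\Pb(z)+\Pb(t)$ for every $z$. Consequently
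\[
\EE\Big(\bm1_{E'}\sum_jw_j\Big)\le e^{ht+h^2/2}\Lambda+1=K^{o(1)} .
\]
Since $\PP(E')\ge1-\epsilon$, Markov's inequality shows that $\sum_jw_j\le K^{a/2}$ with probability $1-o(1)$. On that event, $\sum_jw_j^2\le K^{-a}K^{a/2}=K^{-a/2}$.
\end{proof}

\subsection{Uniform validity}

The debiased bound in Step 3 exceeds $\beta_{\hs}$ with probability at most
\begin{equation}\label{eq:fallback}
K\Pb(t-\delta/\sd)\le\frac{\exp(t\delta/\sd)}{t-\delta/\sd}\to0 .
\end{equation}
It remains to bound the probability that both checks pass and $\tb_{\hs}-c>\beta_{\hs}$. On this event,
\[
\xi_{\hs}+e_{\hs}>c-\delta .
\]
Let $J=\{j:e_j>1/\log K\}$. We distinguish three cases.

\emph{Case 1: $\hs\notin J$.} Then $\xi_{\max}>c-\delta-1/\log K$. By (G2) and \eqref{eq:standing}, this has probability at most $\alpha+o(1)$.

\emph{Case 2: $e_{\hs}>3x/2$.} Given $\xi$, the first check passes with probability at most $\Pb\{x/(2\sqrt\nu)\}\to0$.

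\emph{Case 3: $\hs\in J$ and $e_{\hs}\le3x/2$.} For large $n$ we have $\delta\le x/2$, so the event $E$ of Lemma~\ref{lem:weights} occurs. Discarding an event of probability $o(1)$, we may assume that $\sum_{j\in J}w_j\ge1/2$ and $\sum_jw_j^2\le K^{-a/2}$. Condition on such a value of $\xi$. The mean of $H$ is
\[
D=\sum_jw_je_j^2\ge\frac1{2(\log K)^2}.
\]
Since $\|\Psi\|_\op\le\nu\|\Sigma\|_\op=K^{o(1)}$, we have $V^2\le2\|\Psi\|_\op^2\sum_jw_j^2\le K^{-a/2+o(1)}$. The variance of $H$ is
\[
V^2+4\sum_{j,k}w_je_j\Psi_{jk}w_ke_k\le V^2+4\|\Psi\|_\op K^{-a}D=o(D^2).
\]
For large $n$, $V\log K\le D/2$. By Chebyshev's inequality, the second check passes with conditional probability $o(1)$.

Adding the three cases to \eqref{eq:fallback} gives $\PP(L>\beta_{\hs})\le\alpha+o(1)$. \qed

\section{Proofs of Theorem~\ref{thm:two}(i) and Proposition~\ref{prop}}\label{app:two}

\subsection{Noise sensitivity}

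The next lemma is a Gaussian form of the theorem of \citet{BKS}; see \citet{KMS}. We include a proof that covers Assumption~\ref{as:positive}, following the semigroup method of \citet{CL}.

\begin{lemma}\label{lem:bks}
Under the conditions of Theorem~\ref{thm:two}(i), $\pi_0\to\alpha$, $v_0\to0$ and $\omega\to0$.
\end{lemma}

\begin{proof}
By (G2) and \eqref{eq:standing}, $\pi_0\to\alpha$. So the indicators of the nested events $\{F_0(\xi)>0\}$ and $\{\xi_{\max}>c\}$ differ by $o(1)$ in $L^2$. Since $v_0=\Var(N_{\sqrt\rho}\bm1\{F_0>0\})$ and $N_{\sqrt\rho}$ is a contraction, it suffices to treat the second indicator.

With $B^+$ the pseudoinverse, put $\Omega=B^+\Sigma(B^+)'+I-B^+B$. Assumption~\ref{as:positive} gives $I\preceq\Omega\preceq CI$ and $\Sigma=B\Omega B'$. Write $\xi=B\zeta$ with $\zeta\sim N(0,\Omega)$, and use the operators $N_q$ for the law of $\zeta$. The function $f(\zeta)=\bm1\{(B\zeta)_{\max}>c\}$ is nondecreasing in each coordinate.

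Put $q=\rho^{1/4}$, $g=N_qf$ and $a=(1-q^2)/(1+q^2)$. Then $g$ is smooth and nondecreasing, $N_{\sqrt\rho}f=N_qg$, and $\nabla N_qg=qN_q\nabla g$. The Gaussian Poincar\'e inequality, (G4), the interpolation bound $\|\cdot\|_{1+q^2}\le\|\cdot\|_1^a\|\cdot\|_2^{1-a}$ and H\"older's inequality give
\[
\Var(N_qg)\le C\sum_i\|N_q\partial_ig\|_2^2\le C\Big(\sum_i\|\partial_ig\|_1^2\Big)^a\Big(\sum_i\|\partial_ig\|_2^2\Big)^{1-a}.
\]
By the Hermite expansion of $f$,
\[
\sum_i\|\partial_ig\|_2^2\le\EE(\nabla g'\Omega\nabla g)\le\sup_kkq^{2k}\le(1-q^2)^{-1}.
\]
Since $\partial_ig\ge0$, Gaussian integration by parts gives
\[
\sum_i\|\partial_ig\|_1^2\le\|\Omega^{1/2}\EE\nabla g\|_2^2=q^2\big\|\EE\{f(\zeta)\Omega^{-1/2}\zeta\}\big\|_2^2\le\lambda^2 .
\]
The last step holds because $f$ depends only on $\xi$, and conditioning a linear function of $\zeta$ on $\xi$ gives a linear function of $\xi$ with no larger variance.

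As $\nu$ is bounded, $q$ is bounded away from one and $a$ from zero. Hence $v_0\to0$ and $\omega\to0$.
\end{proof}

\subsection{Uniform validity}

After Step 1, $G=\xi+\eta$ has covariance $\nu\Sigma$, and the random part of $S$ is $S_0=\rho\xi-\kappa\eta$. Direct calculation gives $\Cov(S_0,G)=0$ and $\Cov(S_0)=\rho\Sigma$. Thus
\begin{equation}\label{eq:split}
\tb=S+\kappa G+\kappa(\beta+r),\qquad \kappa G\sim N(0,\kappa\Sigma)\ \text{ independent of }S .
\end{equation}
Since $F_k$ is a location functional, $F_k(\tb)\le F_k(S+\kappa G)+\kappa(\beta_{\max}+\delta)$. So $L_k>\beta_{\max}$ implies $F_k(S+\kappa G)>Q_{a_k}F_k(S)$, which has probability at most $a_k$ given $S$. By Lemma~\ref{lem:bks},
\[
\PP(L>\beta_{\max})\le\sum_{k\ge0}a_k=\pi_0+\omega+\frac\omega{1-\omega}\to\alpha .
\]

\subsection{The oracle property}

Take $n$ so large that $\omega\le1/2$ and $a_0<1$.

\emph{The functionals stay bounded above.} Let $\pi_k=\PP\{F_k(\xi)>0\}$ and $h_k(z)=\PP\{F_k(z+\sqrt\kappa\,\xi^*)>0\}$. By the definition of an upper quantile, $Q_{a_k}F_k(z)>0$ if and only if $h_k(z)>a_k$. Also, $-\kappa\eta$ has the law of $\sqrt{\rho\kappa}\,\xi^*$. Hence $F_{k+1}(u)>0$ if and only if $\PP\{h_k(\rho u-\kappa\eta)>a_k\}>\omega$. Markov's inequality gives
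\[
\pi_{k+1}\le\omega^{-1}\PP\{h_k(S_0)>a_k\}.
\]
The variable $h_k(S_0)$ has the law of $(N_{\sqrt\rho}\bm1\{F_k>0\})(\xi)$. For $k=0$ it has mean $\pi_0$ and variance $v_0$, so Chebyshev's inequality gives $\pi_1\le\omega^{-3}v_0\le\omega^{17\nu^2-3}$.

For $k\ge1$, (G4) gives $\EE h_k(S_0)^2\le\pi_k^{2/(1+\rho)}\le\pi_k^{1+1/(2\nu)}$. Therefore
\[
\pi_{k+1}\le\omega^{-2k-1}\,\pi_k^{1+1/(2\nu)} .
\]
Put $m_k=4\nu k+8\nu^2+2\nu$. Then $m_1\le17\nu^2-3$ and $m_k\{1+1/(2\nu)\}-2k-1=m_{k+1}$. By induction, $\pi_k\le\omega^{m_k}\le1/2$ for all $k\ge1$.

Choose $R$ with $\PP(\|\xi\|_\infty\le R)>1/2$. For each $k\ge1$ there is then a point $z$ with $\|z\|_\infty\le R$ and $F_k(z)\le0$. Location functionals are $1$-Lipschitz in the sup norm, so
\begin{equation}\label{eq:bounded}
\sup_{k\ge1}F_k(u)\le\|u\|_\infty+R\qquad\text{for every }u .
\end{equation}

\emph{Some stage succeeds.} We claim that for every $u$ there is a $k\ge0$ with
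\begin{equation}\label{eq:stage}
\nu\{F_k(u)-\rho F_{k+1}(u)\}\ge F_0(u).
\end{equation}
If not, the numbers $D_k=F_k(u)-F_0(u)$ satisfy $D_k<\rho D_{k+1}$ for all $k$. As $D_0=0$, this gives $D_1>0$ and $D_k\ge\rho^{1-k}D_1\to\infty$, contradicting \eqref{eq:bounded}.

Now let $d=r=0$. Then $S=\rho\tb-\kappa\eta$, with $\eta$ independent of $\tb$. Condition on $\tb=u$, and take the smallest $k$ satisfying \eqref{eq:stage}. By the definition of $F_{k+1}$, we have $Q_{a_k}F_k(S)\le\rho F_{k+1}(u)$ with conditional probability at least $1-\omega$. On that event, $L_k\ge F_0(u)-\delta=\Lor$. Hence $\PP(L=\Lor)\ge1-\omega$ for every $\beta$. \qed

\subsection{Proof of Proposition~\ref{prop}}

By \eqref{eq:split}, $\tb_{\max}\le(S+\kappa G)_{\max}+\kappa(\beta_{\hs}+\delta)$. Conditioning on $S$ proves the first claim.

Let $d=r=0$, let $G^*$ be an independent copy of $G$, and put $b^*=S+\kappa\beta+\kappa G^*$. Given $S$, the vectors $b^*$ and $\tb$ are independent, with the same mean and covariance $\kappa\Sigma$. Unconditionally, $b^*-\beta$ has the law of $\xi$. Since $c$ is at least the median of $\xi_{\max}$, (G1) shows that with probability at least $1-2e^{-z^2/2}$,
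\[
b^*_{\max}\le\tb_{\max}+\sqrt{2\kappa}\,\su z\qquad\text{and}\qquad(b^*-\beta)_{\max}\le c+\su z .
\]
Because $S+\kappa G^*=\rho b^*+\kappa(b^*-\beta)$, these inequalities imply
\[
(S+\kappa G^*)_{\max}\le\rho\tb_{\max}+\kappa\{c+(1+\sqrt{2\nu})\su z\}.
\]
By Markov's inequality, outside an event of probability $2\alpha^{-1}e^{-z^2/2}$, the last display fails with conditional probability at most $\alpha$ given $(S,\tb)$. Its right side then bounds $Q_\alpha F(S)$, which proves the second claim. \qed

\section{Proofs of Theorems~\ref{thm:one}(ii) and~\ref{thm:two}(ii)}\label{app:converse}

\begin{lemma}\label{lem:twopoint}
Let $\Psi=(\nu-1)\Sigma$, and suppose that $\inf_\beta\PP(L\ge\Lor)\to1$ when $d=r=0$. If $u'\Sigma u=1$ and $h=O(\sqrt{\nu-1})$, then
\[
\inf_{\beta,d,r}\PP(L\le\beta_{\max})\le\psi(h)+o(1),\qquad\text{where }\ \psi(h)=\PP\{(\xi+h\Sigma u)_{\max}\le c\}.
\]
\end{lemma}

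\begin{proof}
Let $\PP_1$ and $\PP_2$ be the laws at $(\beta,d,r)=(h\Sigma u,0,0)$ and $(0,h\Sigma u,0)$. Under both, $\tb=h\Sigma u+\xi$ is independent of $\hat d=\tb-\hb$. The law of $\hat d$ is $N(0,\Psi)$ under $\PP_1$ and $N(h\Sigma u,\Psi)$ under $\PP_2$. The likelihood ratio therefore has second moment $\exp\{h^2/(\nu-1)\}=O(1)$ under $\PP_1$.

By the Cauchy--Schwarz inequality, $\PP_1(L<\Lor)\to0$ implies $\PP_2(L<\Lor)\to0$. Under $\PP_2$ we have $\beta_{\max}=0$, and $\PP_2(L\le0)\le\PP_2(\Lor\le0)+o(1)=\psi(h)+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(ii)]
Choose $j$ with $\sigma_j=\su$, and let $u$ be the $j$th coordinate vector divided by $\su$. Fix $z>0$ and put $h=c/\su+z$. Since $0<c\le\su\sqrt{2\log(K/\alpha)}$, we have $h=O(\sqrt{\nu-1})$. Also $\psi(h)\le\PP(\xi_j+h\su\le c)=\Pb(z)$. Apply Lemma~\ref{lem:twopoint} and let $z\to\infty$.
\end{proof}

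\begin{proof}[Proof of Theorem~\ref{thm:two}(ii)]
Let $u$ attain the maximum defining $\lambda$. A change of measure gives $\psi(h)=\EE[\bm1\{\xi_{\max}\le c\}\exp(hu'\xi-h^2/2)]$. So $\psi(0)=1-\alpha$ and $\psi'(0)=-\lambda$. By (G5), $\psi(h)\le e^{-h\lambda}$ for $h\ge0$. Apply Lemma~\ref{lem:twopoint} with $h$ fixed, and let $h\to\infty$.
\end{proof}

\begin{remark}\label{rem:regression}
Lemma~\ref{lem:twopoint} carries over to model \eqref{eq:model}. Suppose that $L$ is any function of the data that matches the oracle, uniformly in $\theta$, at some $\gamma$ with support $M$ and $|M|<s_0$. Put $v=\sigma\Gamma_MA'u$, so that $\|\bar\bZ v\|_2=1$ and $\sigma Av=\Sigma_Mu$. Suppose that one further column of $\bX$ is proportional to $\bZ v+e$, where $e$ is orthogonal to $(\bZ,\bX_M)$ and $\|e\|_2^2=1/(\nu-1)$. Adjusting for this column inflates variances by at most the factor $\nu$.

Let $\PP_1$ have mean $\sigma h\bZ v+\bX\gamma$, which corresponds to $\theta=\sigma hv$. Let $\PP_2$ have mean $\sigma h(\bZ v+e)+\bX\gamma$, which corresponds to $\theta=0$ and one extra confounder. Under both laws, the refit on $M$ is $h\Sigma_Mu+\xi$. The means differ by $\sigma he$, so the likelihood ratio again has second moment $\exp\{h^2/(\nu-1)\}$. The rest of the proof is unchanged.
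\end{remark}

\section{Proofs of Theorem~\ref{thm:three} and Corollary~\ref{cor}}\label{app:reg}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\mathcal G=\{\|\hat\gamma-\gamma\|_\infty\le\tau\}$, and define the nonrandom model $M^*=\{l:|\gamma_l|>2\tau\}$. By Assumption~\ref{as:pilot}, $\PP(\mathcal G)\to1$ uniformly.

Suppose that $\mathcal G$ holds and Step 2 of Section~\ref{sec:select} is used. If $l\in\widehat M$, then $|\hat\gamma_l|>3\tau$, so $l\in M^*$. If $l\notin\widehat M$, then $|\hat\gamma_l|\le\tau$, so $l\notin M^*$. Thus $\widehat M=M^*$, and the output agrees with that of the procedure run with the fixed model $M^*$.

For that fixed model, $(\tb,\hb)$ follows \eqref{eq:exp} with $\Sigma=\Sigma_{M^*}$ and $\Psi=\sigma^2AW_{M^*}'W_{M^*}A'-\Sigma$. Its remainder $r=AW_{M^*}'\bX\gamma$ involves only the entries of $\gamma$ outside $M^*$, so $\|r\|_\infty\le\delta$. Since $\Sigma_{M^*}\succeq\Sigma_\emptyset$, Assumption~\ref{as:weights} gives \eqref{eq:standing}. Theorem~\ref{thm:one}(i), or Theorem~\ref{thm:two}(i), bounds the unconditional error probability of the fixed-model procedure by $\alpha+o(1)$. This holds along every sequence of parameters, and hence uniformly.

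Suppose instead that $\mathcal G$ holds and Step 3 is used. Let $v_l=\gamma_l-\hat\gamma_l\bm1\{l\in\widehat M\}$. This vector vanishes off the support of $\gamma$, and $\|v\|_\infty\le2\tau$. Hence $\|\check b-\beta-AW_\emptyset'\varepsilon\|_\infty\le\delta$. By the Gauss--Markov theorem, each coordinate of $AW_\emptyset'\varepsilon$ has standard deviation at least $\sigma_*$. As in \eqref{eq:fallback}, Step 3 contributes $o(1)$ to the error probability. This proves uniform validity.

If all nonzero entries of $\gamma$ exceed $4\tau$ in absolute value, then $M^*$ is the support of $\gamma$, so $d=r=0$. On $\mathcal G$, Step 2 is then used. The oracle property of the fixed-model procedure completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $|M|\le s_0$, let $U_M=\widetilde\bX_M(\widetilde\bX_M'\widetilde\bX_M)^{-1}$ and $W_M=W-U_M\bX_M'W$, with $W_\emptyset=W$. Since $U_M'\bZ=0$ and $U_M'\bX_M=I$, Assumption~\ref{as:weights}(i) holds.

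By (a), $\|U_M\|_\op\le\sqrt{C/n}$ and $\|\bX_M\|_\op\le\sqrt{Cn}$. With $\nu=C(1+C)^2$, the Gauss--Markov theorem and (b) give
\[
(\bZ'\bZ)^{-1}\preceq\Gamma_M\preceq W_M'W_M\preceq(1+C)^2W'W\preceq\nu(\bZ'\bZ)^{-1}.
\]
This proves Assumption~\ref{as:weights}(ii) and $\Sigma_\emptyset\preceq\Sigma_M\preceq\nu\Sigma_\emptyset$.

Let $\|v\|_0\le s_0$ and $\|v\|_\infty\le2\tau$. Then $W_M'\bX v=W'(\bX v-\bX_M\bar v)$ with $\bar v=U_M'\bX v$. We have $\|v\|_1\le2s_0\tau$ and $\|\bar v\|_1\le\sqrt{s_0}\,C\|v\|_2\le2Cs_0\tau$. By (b) and (c),
\[
\|AW_M'\bX v\|_\infty\le2C^2(1+C)\,\sigma_*\frac{s_0\log p}{\sqrt n}.
\]
Taking $\delta$ to be the right side gives the rest of Assumption~\ref{as:weights}.

Finally, if $\Sigma_\emptyset$ has bounded condition number, so does every $\Sigma_M$. When $K\to\infty$, Assumption~\ref{as:overlap} then holds and $\nu=o(\log K)$.
\end{proof}

\end{document}
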